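# On estimating the change point in generalized linear models under minimal conditions on the design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Liang obtained a normal limit for a smoothed likelihood estimator of the change point in a broken-line generalized linear model. Their theorem and its successors assume a covariate with a limiting distribution that has no mass at the change point. We allow an arbitrary bounded design. With a small bandwidth, the estimator is asymptotically normal and efficient under two conditions: the Fisher information diverges, however slowly, and only $o(\sigma_n^{-2})$ observations lie within $O(\sigma_n)$ of the change point, where $\sigma_n$ is its standard error. The first condition is necessary for uniformly consistent estimation. The second is necessary for any estimator to be locally uniformly efficient. When the information diverges over the whole search range, the second holds automatically outside a set of locations of vanishing measure. We also construct an estimator that is asymptotically normal at every location, with a Berry–Esseen bound valid for all designs.

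## 1. Introduction

Many exposures act on a response in one way below a threshold and in another way above it. The broken-line generalized linear model (GLM) makes this threshold a parameter. In medical studies, the exposure values often look nothing like a sample from a smooth density. A trial uses a handful of doses, and self-reported alcohol intake is heaped at round numbers. High exposures may be very rare, and follow-up experiments may concentrate around the suspected threshold. This paper asks for which designs the usual normal inference about the change point is valid.

Hinkley [6] and Feder [3] developed the asymptotic theory for least squares. Küchenhoff and Wellisch [9] proved asymptotic normality of the maximum likelihood estimator (MLE) in the GLM. Zhou and Liang [18], following Horowitz [8], smoothed the indicator function in the likelihood. Their Proposition 1 gives a normal limit when the covariate is bounded, avoids a neighborhood of the change point, and has convergent moments on each side of it. It also assumes that the information divided by $n$ has a positive definite limit, and that the Hessian is locally stable. Das et al. [1] showed that local smoothing preserves the limit law of least squares. Hansen [5] and Fong et al. [4] allowed misspecification. Yang, Zhang and Zhang [16, 17] obtained efficient estimators from semismooth estimating equations, most recently for generalized segmented models.

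To our knowledge, all of these limit theorems concern a covariate with a fixed or limiting distribution and no mass at the change point, so that the information grows like $n$ in every direction. Much less is needed in an ordinary GLM. With bounded regressors and the natural link, it suffices that the smallest eigenvalue of the information diverges (Fahrmeir and Kaufmann [2]). That proof rests on concavity, which the change point destroys. The usual entropy bounds are not a substitute, because they lose factors that grow with $n$.

We prove the counterpart of the Fahrmeir–Kaufmann theorem for the estimator of Zhou and Liang, and identify the one further condition that the change point requires. The main step is a bound for the error of the fitted predictor that does not depend on the design at all.

Section 2 gives the main result, its converse, and a bound for the set of exceptional locations. Section 3 introduces an estimator that remains normal at those locations. Section 4 treats the bandwidth, Section 5 gives examples, and Section 6 is a discussion. All proofs are in the Appendices.

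## 2. Estimation of the change point under an arbitrary design

Let $0\le x_1\le\dots\le x_n\le1$ be nonrandom. They may depend on $n$ and may be tied. Write $N(J)$ for the number of $x_i$ in a set $J$. The responses $Y_i$ are independent, with densities $c(y)\exp\{\theta_iy-b(\theta_i)\}$ from a nondegenerate exponential family, where $\theta_i=f_\delta(x_i)$ and

$$
f_\delta(x)=\beta_0+\beta_1x+\beta_2(x-\tau)_+,\qquad \delta=(\beta_0,\beta_1,\beta_2,\tau).\tag{2.1}
$$

The parameter set $\Delta$ is a compact subset of $\{\beta_2\ne0,\ 0\le\tau\le1\}$. All values $f_\delta(x)$ with $\delta\in\Delta$ and $x\in[0,1]$ lie in the interior of the natural parameter space. The true value $\delta^0$ may depend on $n$, but stays in a compact subset of the interior of $\Delta$. Put $f^0=f_{\delta^0}$.

The estimator $\hat\delta$ of Zhou and Liang is any maximizer over $\Delta$ of

$$
Q_n(\delta)=\sum_{i=1}^n\{Y_i\theta_i^h-b(\theta_i^h)\},\qquad
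\theta_i^h=\beta_0+\beta_1x_i+\beta_2(x_i-\tau)K\Big(\frac{x_i-\tau}{h}\Big),
$$

where $h=h_n$. We assume that

$$
uK(u)=\int(u-y)_+\,\nu(dy)\tag{2.2}
$$

for a signed measure $\nu$ with mass one, mean zero and $\int(1+y^2)|\nu|(dy)<\infty$. For smooth $K$, the density of $\nu$ is $2K'(y)+yK''(y)$. The normal, logistic and exponential distribution functions all qualify. Put $r(u)=uK(u)-u_+$ and $r_h(x)=hr(x/h)$, so that $\theta_i^h=f_\delta(x_i)+\beta_2r_h(x_i-\tau)$. We allow $h=0$ with $r_0=0$, which gives the MLE.

The intercepts and slopes of the two lines form the vector

$$
a(\delta)=(\beta_0,\ \beta_1,\ \beta_0-\beta_2\tau,\ \beta_1+\beta_2)^\top,
$$

which determines $\delta$. Let $z_i=(1,x_i,0,0)^\top$ if $x_i\le\tau^0$, and $z_i=(0,0,1,x_i)^\top$ otherwise. With $w_i=b''(f^0(x_i))$, the Fisher information matrices for $a$ and $\delta$ are

$$
G_n=\sum_iw_iz_iz_i^\top,\qquad \Sigma_n=D^\top G_nD,\qquad D=\frac{\partial a}{\partial\delta}(\delta^0).
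$$

We write $G_n(\delta)$ and $\Sigma_n(\delta)$ when they are computed at another parameter value. Square roots are upper triangular Cholesky factors, so that $(G^{1/2})^\top G^{1/2}=G$. Define

$$
\lambda_n=\lambda_{\min}(\Sigma_n),\qquad \sigma_n^2=(\Sigma_n^{-1})_{44},\qquad \rho_n=1+\sqrt n\,h_n .
$$

Thus $\sigma_n$ is the nominal standard error of $\hat\tau$. The conditions are as follows.

**(I)** $\lambda_n/\rho_n^2\to\infty$.

**(II)** $\sigma_n^2\,N([\tau^0-R\rho_n\sigma_n,\ \tau^0+R\rho_n\sigma_n])\to0$ for every $R>0$.

**(III)** $\omega_n=\sum_i|r_h(x_i-\tau^0)|\{\sigma_n+(z_i^\top G_n^{-1}z_i)^{1/2}\}\to0$.

Let (I$_0$) and (II$_0$) denote (I) and (II) with $\rho_n=1$. These two do not involve the smoothing.

**Proposition 1** (Asymptotic normality). *Under (I)–(III),*

$$
G_n^{1/2}\{a(\hat\delta)-a(\delta^0)\}\xrightarrow{D}N(0,I_4),\tag{2.3}
$$

*and $(\hat\delta_l-\delta^0_l)/(\Sigma_n^{-1})_{ll}^{1/2}\xrightarrow{D}N(0,1)$ for each coordinate $l$. Both statements remain true with the information evaluated at $\hat\delta$. If also $\lambda_n/\sqrt n\to\infty$, then*

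$$
\Sigma_n^{1/2}(\hat\delta-\delta^0)\xrightarrow{D}N(0,I_4).
$$

*When $nh_n^2=O(1)$, conditions (I$_0$) and (II$_0$) alone imply (I)–(III).*

Neither condition on the design can be weakened. Call an estimator $\tilde a$ *locally uniformly efficient* if $G_n(\delta_n)^{1/2}\{\tilde a-a(\delta_n)\}\xrightarrow{D}N(0,I_4)$ under every sequence $\delta_n$ with $G_n^{1/2}\{a(\delta_n)-a(\delta^0)\}=O(1)$.

**Proposition 2** (Necessity).

(a) *If (I$_0$) fails, no estimator is uniformly consistent on a ball of fixed radius about $\delta^0$.*

(b) *Assume (I$_0$). A locally uniformly efficient estimator exists if and only if (II$_0$) holds. In that case $a(\hat\delta)$ is one whenever $nh_n^2=O(1)$.*

(c) *Assume $\liminf\lambda_n/n>0$. The MLE satisfies (2.3) if and only if (II$_0$) holds. If $0\le K\le1$ and (I) and (II) hold, then $\hat\delta$ satisfies (2.3) if and only if (III) holds.*

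Condition (II$_0$) can fail at only a few locations, whatever the design. Let $T$ be a closed interval containing all values of $\tau$ allowed by $\Delta$. For a closed interval $J\subset T$, let $A_-(J)$ and $A_+(J)$ be the sums of $(1,x_i)^\top(1,x_i)$ over the points to the left and to the right of $J$. Put

$$
\Lambda=\min_\pm\lambda_{\min}(A_\pm(T)),\qquad
s(J)^2=\max_\pm\ \max_{x\in J}\ (1,x)A_\pm(J)^{-1}(1,x)^\top .
$$

Assume $\Lambda>0$. Then $s(J)$ increases with $J$, and $s(J)^2\le2/\Lambda$. For $M\ge1$, call $J$ *$M$-heavy* if

$$
|J|\le Ms(J)\quad\text{and}\quad N(J)s(J)^2>1/M,
$$

where $|J|$ is the length. Let $E(M)$ be the union of all $M$-heavy intervals. It depends only on the design and on $T$.

**Proposition 3** (Exceptional locations). *For every design, $E(M)$ has Lebesgue measure at most $CM^2\Lambda^{-1/2}$, where $C$ is an absolute constant. If $\Lambda\to\infty$, $M_n\to\infty$ and $\tau^0\notin E(M_n)$, then (I$_0$) and (II$_0$) hold.*

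Taking $M_n=\Lambda^{1/8}$, we see that $\Lambda\to\infty$ alone makes the MLE normal and efficient outside a set of locations of measure $O(\Lambda^{-1/4})$.

## 3. Some extensions

At an exceptional location the MLE need not be asymptotically normal with the nominal covariance. Normality can be restored by leaving out the observations whose side of the change point is in doubt. Feder [3] deleted observations near the true change point as a device in his proofs. Here the data choose what to delete.

Suppose $\Lambda\ge3$, and put $k=\lceil\log\Lambda\rceil$ and $M=\log^2\Lambda$.

1. Compute the MLE $\tilde\delta$ over $\Delta$ from the pilot observations $i=k,2k,3k,\dots$.
2. Let $\hat J$ be the smallest closed interval containing every $t\in T$ with $|t-\tilde\tau|\le\frac12Ms([t,\tilde\tau])$. Here $[t,\tilde\tau]$ is the closed interval between the two points.
3. Discard the pilot observations and those in $\hat J$. Fit an ordinary straight-line GLM on each side of $\hat J$.

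Let $a^*$ collect the four fitted coefficients, and let $G^*$ be their estimated information matrix. Define $\delta^*$ by $a(\delta^*)=a^*$, and let $\mathrm{se}^*_l$ be the delta-method standard error of $\delta_l^*$. If any of these quantities does not exist, define it arbitrarily.

An estimator $\check\delta$ is *regular* if $\sqrt n(\check\delta-\delta^0-u/\sqrt n)$ has the same limit law under $\delta^0+u/\sqrt n$ for all $u\in\mathbb R^4$.

**Proposition 4** (Normality at every location). *There is a constant $C$, depending only on the family and on $\Delta$, with the following properties.*

(a) *For every $n$, every design with $\Lambda\ge3$, and every $\delta^0\in\Delta$,*

$$
\sup_{B\ \mathrm{convex}}\big|P\{G^{*1/2}(a^*-a(\delta^0))\in B\}-P\{N(0,I_4)\in B\}\big|\le C\Lambda^{-1/2},
$$

$$
\max_l\sup_y\big|P\{(\delta_l^*-\delta_l^0)/\mathrm{se}_l^*\le y\}-\Phi(y)\big|\le C\Lambda^{-1/2}.
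$$

(b) *If $\tau^0\notin E(M)$, then with probability at least $1-C\Lambda^{-1/2}$,*

$$
(1-C/\log\Lambda)G_n\le G^*\le(1+C/\log\Lambda)G_n .
$$

(c) *Let $\delta^0$ be a fixed interior point. Suppose that $\liminf\Lambda/n>0$ and that the empirical distribution function of the design converges uniformly to a distribution function $F$, which may have atoms. Then $\delta^*$ is regular, with limit law $N(0,\Sigma_\circ^{-1})$, where*

$$
\Sigma_\circ=\int_{x\ne\tau^0}b''(f^0)\,\dot f\dot f^\top dF,\qquad
\dot f(x)=\big(1,\ x,\ (x-\tau^0)_+,\ -\beta_2^0I(x>\tau^0)\big)^\top .
$$

*If the limit law of any regular estimator has a finite covariance matrix, that matrix is at least $\Sigma_\circ^{-1}$.*

Thus observations made exactly at the change point are of no use to a regular estimator, and $\delta^*$ has the smallest covariance among regular estimators even in their presence.

Zhou and Liang also raised the case in which only two moments of the response are specified. Our proof covers it.

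**Corollary 1.** *Proposition 1 holds for independent responses with means $b'(f^0(x_i))$ and variances $w_i$, provided the squared errors are uniformly integrable.*

## 4. Choice of the bandwidth

Any bandwidth with $nh_n^2=O(1)$ works for all designs satisfying (I$_0$) and (II$_0$). This includes the choices $n^{-2}$ and $n^{-3}$ used in [18].

No larger order works for all such designs. Let $K=\Phi$, $h_n\to0$ and $nh_n^2\to\infty$. Place a fraction $(nh_n^2)^{-1/4}$ of the points at $\tau^0+h_n$, and divide the rest equally among two fixed values on each side of $\tau^0$. Then (I) and (II) hold but $\omega_n\to\infty$, so (2.3) fails by Proposition 2(c).

Particular designs allow more smoothing. If $x_i=i/n$ and $h_n\to0$, then (I) and (II) hold, and a Riemann sum gives

$$
\sum_i|r_h(x_i-\tau^0)|=nh^2\Big\{\int|r|+o(1)\Big\}+O(h).
$$

For a continuous distribution function $K$ satisfying (2.2), the limit (2.3) therefore holds if and only if $nh_n^4\to0$.

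## 5. Examples

*The setting of Zhou and Liang.* Their assumptions make $\lambda_n$ of order $n$ and leave $o(n)$ observations within a fixed distance of $\tau^0$. Hence (I) and (II) hold for every $h_n\to0$. For a distribution function $K$ satisfying (2.2), their conclusion holds exactly when (III) does. Some restriction beyond $h_n\to0$ is needed, since (III) fails for $K=\Phi$ and $h_n=1/\log\log n$.

*A design that closes in on the change point.* Let $\tau^0=1/2$ and take the points $\{1+(-1)^ii^{-\gamma}\}/2$, $i\le n$, with $0<\gamma<1/2$. The limiting design is a point mass at $\tau^0$. Nevertheless $\lambda_n\asymp n^{1-2\gamma}$ and $\sigma_n\asymp n^{-1/2}$, and eventually no point lies within $R\sigma_n$ of $\tau^0$. So Proposition 1 applies.

*Rare high exposures.* Take $m\le n/2$ equally spaced points in $(\tau^0,1]$, with $m\to\infty$, and $n-m$ equally spaced points in $[0,\tau^0]$. Then $\lambda_n\asymp\sigma_n^{-2}\asymp m$, and (II$_0$) holds if and only if $m/n^{2/3}\to\infty$. If the lower points stop at a fixed distance below $\tau^0$, then $m$ may diverge arbitrarily slowly.

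*A few doses.* Place $n/5$ points at each of five doses: two on each side of $T$ and one inside it. Then (II$_0$) fails when $\tau^0$ is within $O(n^{-1/2})$ of the middle dose, so the order $\Lambda^{-1/2}$ in Proposition 3 cannot be improved. Wald intervals based on $\delta^*$ have coverage error $O(n^{-1/2})$ uniformly over $\Delta$.

## 6. Discussion

In an ordinary GLM with bounded regressors, divergence of the information is enough for efficient normal inference. A change point adds exactly one requirement, (II$_0$). It holds at most locations, and where it fails, normal inference is still available from $\delta^*$.

We have kept the bounded covariate, the compact parameter set and the assumption $\beta_2\ne0$ of [18], and we have not treated additional covariates. The bounds on $|\beta_2|$ matter. For unrestricted broken lines, the minimax total squared error is of order $\log\log n$ even on an equally spaced design (Shen, Han and Han [12]). The values of $k$ and $M$ in Section 3 were chosen for the proof and have not been studied numerically.

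## Appendix A: Proof of consistency

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the design. We often drop the subscript $n$. Put $\|d\|^2=\sum_id(x_i)^2$, $\varepsilon_i=Y_i-EY_i$ and $\langle\varepsilon,d\rangle=\sum_i\varepsilon_id(x_i)$. With $\theta_i^0=f^0(x_i)$, let

$$
\psi_i(t)=b(\theta_i^0+t)-b(\theta_i^0)-b'(\theta_i^0)t .
$$

The log likelihood ratio of the predictor $f^0+d$ to $f^0$ is $\langle\varepsilon,d\rangle-\sum_i\psi_i(d(x_i))$. For small $h$, all predictor values lie in a fixed compact interval inside the natural parameter space. There we have $w_i\asymp1$, $\psi_i(t)\asymp t^2$ and $\psi_i''(t)=w_i\{1+O(|t|)\}$.

Let $[g]_W$ be the supremum of $|g|$ plus the total variation of $g$ on an interval $W$. Summation by parts gives

$$
\Big|\sum_{x_i\in W}\varepsilon_ig(x_i)\Big|\le[g]_W\max_j\Big|\sum_{i\le j,\ x_i\in W}\varepsilon_i\Big|.\tag{A.1}
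$$

If $\sum c_i^2\le1$ and $\eta$ is a small constant, then $E\exp(\pm\eta\sum c_i\varepsilon_i)=\exp\sum\psi_i(\pm\eta c_i)\le C$. Doob's inequality gives

$$
P\Big(\max_j\Big|\sum_{i\le j}c_i\varepsilon_i\Big|>y\Big)\le Ce^{-cy}.\tag{A.2}
$$

By (2.2), $r(u)$ equals $\int(u-y)_+\nu(dy)$ for $u\le0$ and $\int(y-u)_+\nu(dy)$ for $u>0$. Hence

$$
|r(u)|\le C/(1+|u|),\qquad[r_h]_{\mathbb R}\le Ch.\tag{A.3}
$$

**Proposition A.1.** *For every design, every $\delta^0\in\Delta$, all $h$ below a fixed constant and all $R>0$,*

$$
P(\|f_{\hat\delta}-f^0\|>R\rho)\le Ce^{-cR}.
$$

The proof needs the following lemma.

**Lemma A.1.** *Let $X(R)=\sup\{|\langle\varepsilon,f_\delta-f^0\rangle|:\delta\in\Delta,\ \|f_\delta-f^0\|\le R\}$. Then $P\{X(R)>yR\}\le Ce^{-cy}$ for all $R,y>0$.*

*Proof.* We treat $\tau\ge\tau^0$; the other case is symmetric. For a block $I$ of consecutive indices, let $\bar x_I$ be the mean of its points and $S(I)=\sum_{i\in I}(x_i-\bar x_I)^2$, with $S(\emptyset)=0$. Then $S$ increases with $I$. A line of slope $\gamma$ has sum of squares at least $\gamma^2S(I)$ on $I$.

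Let $p=N([0,\tau^0])$ and $m=N([0,\tau])$. The function $d=f_\delta-f^0$ is linear on each of the blocks $(0,p]$, $(p,m]$ and $(m,n]$. Its last two slopes differ by $\beta_2$, so one of them is at least $c$ in absolute value. If $\|d\|\le R$, it follows that

$$
S((p,m])\le C_1R^2\quad\text{or}\quad S((m,n])\le C_1R^2 .
$$

Let $(p,m_1]$ and $(m_2,n]$ be the longest initial and final blocks of $(p,n]$ with $S\le C_1R^2$. They do not depend on $\delta$, and either $m\le m_1$ or $m\ge m_2$. Let $I$ be the corresponding block. Its complement consists of at most two fixed blocks, on each of which $d$ is linear.

On each of these two blocks, the contribution to $|\langle\varepsilon,d\rangle|$ is at most $R$ times the length of the projection of $\varepsilon$ on a fixed space of dimension at most two.

On $I$, write $d(x)=d(\bar x_I)+(x-\bar x_I)q(x)$. The difference quotient of $(x-t)_+$ about a fixed point is monotone in $x$, with values in $[0,1]$. Hence $[q]_{[0,1]}\le C$. The constant term therefore has norm at most $R+CS(I)^{1/2}\le CR$ on $I$. By summation by parts, the other term contributes at most

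$$
C\max_j\Big|\sum_{i\in I,\ i\le j}(x_i-\bar x_I)\varepsilon_i\Big|,
$$

and the coefficients here have sum of squares at most $C_1R^2$.

Thus $X(R)$ is at most $CR$ times the sum of a bounded number of maxima of the form (A.2), with coefficients that do not depend on $\delta$. $\square$

*Proof of Proposition A.1.* We use the peeling argument of van de Geer [13]. Let $d=f_{\hat\delta}-f^0$ and $\xi=n^{-1/2}\max_j|\sum_{i\le j}\varepsilon_i|$. By (A.1) and (A.3), each function $\beta_2r_h(\cdot-\tau)$ has norm at most $C\rho$, and its inner product with $\varepsilon$ is at most $C\rho\xi$ in absolute value. So $Q_n(\hat\delta)\ge Q_n(\delta^0)$ implies

$$
c\|d\|^2\le\langle\varepsilon,d\rangle+C\rho(\rho+\xi).
$$

We may take $R$ large. If $\xi\le R$ and $2^jR\rho<\|d\|\le2^{j+1}R\rho$ for some $j\ge0$, then $X(2^{j+1}R\rho)\ge c4^jR^2\rho^2$. By Lemma A.1 this has probability at most $C\exp(-c2^jR)$. Sum over $j$ and apply (A.2) to $\xi$. $\square$

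## Appendix B: Proof of asymptotic normality

Write $G_n=\mathrm{diag}(G_-,G_+)$ and $V_\pm(x)=(1,x)G_\pm^{-1}(1,x)^\top$. Since $D$ and $D^{-1}$ are bounded, $\lambda_{\min}(G_n)\asymp\lambda$. The gradient of $\tau$ with respect to $a$ is $(1,\tau,-1,-\tau)/\beta_2$. Hence

$$
(\beta_2^0\sigma)^2=V_-(\tau^0)+V_+(\tau^0),\qquad
|V_\pm(x)^{1/2}-V_\pm(\tau^0)^{1/2}|\le C|x-\tau^0|\lambda^{-1/2}.\tag{B.1}
$$

Also $\sigma\ge cn^{-1/2}$, so $h\le C\rho\sigma$. Put

$$
u=G_n^{1/2}\{a(\delta)-a(\delta^0)\},\qquad\phi_i=(G_n^{-1/2})^\top z_i,\qquad Z=\sum_i\varepsilon_i\phi_i .
$$

Then $\sum w_i\phi_i\phi_i^\top=I_4$ and $|\phi_i|\le C\lambda^{-1/2}$. Under (I$_0$), Lindeberg's theorem gives $Z\xrightarrow{D}N(0,I_4)$.

Let $L_-$ and $L_+$ be the left and right lines of $f_\delta$ minus those of $f^0$. Then

$$
\beta_2(\tau-\tau^0)=L_-(\tau^0)-L_+(\tau^0).\tag{B.2}
$$

The right side is a linear function of $u$ with norm $|\beta_2^0|\sigma$.

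Assume (I) and (II) for the rest of this appendix. Choose $\kappa=\kappa_n\to\infty$ so slowly that

$$
\kappa\rho\lambda^{-1/2}\to0,\qquad\sigma^2N(W)\to0,\qquad W=[\tau^0-\kappa\rho\sigma,\ \tau^0+\kappa\rho\sigma].
$$

By (B.1), $V_\pm\le C\sigma^2$ on $W$.

**Lemma B.1.** *Fix $R$. For large $n$, every $\delta\in\Delta$ with $\|f_\delta-f^0\|\le R\rho$ has $|u|\le CR\rho$.*

*Proof.* Suppose $t=\tau-\tau^0\ge0$; the other case is symmetric. The function $d=f_\delta-f^0$ equals $L_-$ up to $\tau^0$, equals $L_-(x)-\beta_2^0(x-\tau^0)$ on $(\tau^0,\tau]$, and equals $L_+$ beyond $\tau$.

Since $\sum_{x_i\le\tau^0}L_-(x_i)^2\le R^2\rho^2$, we have $|L_-(\tau^0)|\le CR\rho\sigma$, and the slope of $L_-$ is $O(R\rho\lambda^{-1/2})=o(1)$. Hence $|d|\ge c\kappa\rho\sigma$ on $(\tau^0,\tau]\setminus W$, and this set contains at most $CR^2/(\kappa\sigma)^2$ design points. Adding the points in $W$ gives $N((\tau^0,\tau])=o(\sigma^{-2})$.

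The slope of $L_+$ is bounded, so (B.2) gives $|L_+|\le C(t+R\rho\sigma)$ on $(\tau^0,\tau]$. Therefore

$$
H^2:=\sum_{x_i>\tau^0}L_+(x_i)^2\le R^2\rho^2+o(1)(t/\sigma+R\rho)^2 .
$$

By (B.2) again, $ct-CR\rho\sigma\le|L_+(\tau^0)|\le C\sigma H$. These two inequalities give $t\le CR\rho\sigma$ and $H\le CR\rho$. Finally $|u|^2\le C(R^2\rho^2+H^2)$. $\square$

**Lemma B.2.** *Fix $R$ and regard $\theta_i^h$ as a function of $u$. Its one-sided derivative in a unit direction $\alpha$ is $\alpha^\top\phi_i+e(x_i)$, where, uniformly in $\alpha$ and $|u|\le R\rho$,*

$$
\max_i|e(x_i)|\le C\sigma,\qquad\|e\|=o(1),\qquad\langle\varepsilon,e\rangle=o_P(1).
$$

*Proof.* On this ball $\delta-\delta^0\to0$ uniformly, and $|\tau-\tau^0|\le CR\rho\sigma$ by (B.2). We have

$$
\theta_i^h=\theta_i^0+u^\top\phi_i+\beta_2q(x_i,\tau),\qquad
q(x,\tau)=r_h(x-\tau)+(x-\tau)\{I(x>\tau)-I(x>\tau^0)\}.\tag{B.3}
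$$

The derivative of $\beta_2$ along $\alpha$ is $O(\lambda^{-1/2})$. By (B.2), that of $\tau$ is $O(\sigma)$. Thus

$$
e(x)=O(\lambda^{-1/2})\,q(x,\tau)+O(\sigma)\{F_\nu((x-\tau)/h)-I(x>\tau^0)\},
$$

where the two coefficients do not depend on $x$, and $F_\nu$ is the left- or right-continuous distribution function of $\nu$. For $h=0$, replace the $F_\nu$ term by $I(x>\tau)$ or $I(x\ge\tau)$.

It follows that $[e]_W\le C\lambda^{-1/2}(h+R\rho\sigma)+C\sigma\le C\sigma$. On each half-line $W'$ outside $W$, we have $|x-\tau|\ge\kappa\rho\sigma/2$. Since $|\nu|(|y|\ge v)\le C/v$ and $h\le\rho/\sqrt n$,

$$
[e]_{W'}\le C\lambda^{-1/2}h+Ch/(\kappa\rho)=o(n^{-1/2}).
$$

This proves the first two claims. By (A.1) and Kolmogorov's inequality, $\sup|\langle\varepsilon,e\rangle|=O_P(\sigma N(W)^{1/2})+o_P(1)=o_P(1)$. $\square$

*Proof of Proposition 1.* By Proposition A.1 and Lemma B.1, $\hat u=O_P(\rho)$. We work on the event $|\hat u|\le R\rho$, on which $\hat\delta$ is interior for large $n$.

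Let $d_i=\theta_i^h(\hat u)-\theta_i^0$ and $g_i=\beta_2^0r_h(x_i-\tau^0)$. Integrating the derivative in Lemma B.2 from $0$ to $\hat u$ gives

$$
d_i=g_i+\hat u^\top\phi_i+\bar e_i,\qquad\Big(\sum\bar e_i^2\Big)^{1/2}\le o(1)|\hat u|.\tag{B.4}
$$

Both $d_i$ and $g_i$ tend to zero uniformly, so $\psi_i'(d_i)=\psi_i'(g_i)+w_i\{1+o(1)\}(d_i-g_i)$. Every one-sided derivative of $Q_n$ at $\hat u$ is nonpositive. By Lemma B.2 and the Cauchy–Schwarz inequality,

$$
0\ge\sum_i\{\varepsilon_i-\psi_i'(d_i)\}\{\alpha^\top\phi_i+e(x_i)\}
=\alpha^\top(Z-\hat u)+O(\omega)+o(1)|\hat u|+o_P(1),
$$

uniformly in $\alpha$. Taking $\alpha$ in the direction of $Z-\hat u$ and using (III), we get $\hat u=Z+o_P(1)$. This proves (2.3).

Next, we have the exact identity

$$
a(\hat\delta)-a(\delta^0)=D\big(\hat\beta-\beta^0,\ (\hat\beta_2/\beta_2^0)(\hat\tau-\tau^0)\big)^\top .
$$

Since $\hat\beta_2/\beta_2^0\to1$ in probability, each standardized coordinate is asymptotically normal. Dropping this factor changes $\hat u$ by $O_P(n^{1/2}\lambda^{-1/2}\sigma)=O_P(n^{1/2}/\lambda)$. As $\Sigma_n^{1/2}D^{-1}G_n^{-1/2}$ is orthogonal, the joint statement for $\hat\delta$ follows.

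Now let $\delta$ have $u=O(1)$. Passing from $G_n$ to $G_n(\delta)$ multiplies the weights by $1+o(1)$ and moves some points of $W$ from one block to the other. Since $\sum_{x_i\in W}V_\pm(x_i)\to0$,

$$
(G_n^{-1/2})^\top G_n(\delta)G_n^{-1/2}\to I_4.\tag{B.5}
$$

The Cholesky factor of this matrix is $G_n(\delta)^{1/2}G_n^{-1/2}$, which therefore tends to $I_4$. Moreover $(\Sigma_n(\delta)^{-1})_{ll}/(\Sigma_n^{-1})_{ll}\to1$. For the $\beta$'s this follows from (B.5), since they are linear in $a$. For $\tau$ it follows from (B.5) and (B.1). So the information may be evaluated at $\hat\delta$.

Finally, suppose $nh^2=O(1)$. Then (I) and (II) reduce to (I$_0$) and (II$_0$), and $h\le C\sigma$. The points in $W$ contribute at most $C\sigma^2N(W)$ to $\omega$. Outside $W$, (A.3) gives $|r_h(x_i-\tau^0)|\le Ch^2/(\kappa\sigma)$, while $\sum_i(\sigma+|\phi_i|)\le Cn\sigma$. Hence $\omega\le C\sigma^2N(W)+Cnh^2/\kappa\to0$. $\square$

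*Proof of Corollary 1.* Replace (A.2) by Kolmogorov's bound $C/y^2$. Lemma A.1 then holds with $C/y^2$, and Proposition A.1 with $C/R^2$. The only other use of the response distribution beyond two moments is Lindeberg's condition for $Z$, which follows from uniform integrability. $\square$

## Appendix C: Proof of necessity

*Proof of Proposition 2(a).* The argument is of the type used by Wu [15]. Along a subsequence, there is a line $L$ with unit coefficient vector whose sum of squares over one side of $\tau^0$ is bounded. Suppose it is the left side.

Add $\pm\eta L$ to the left line of $f^0$, with $\eta$ small and fixed. By (B.2), the sign can be chosen so that the new change point is at most $\tau^0$. The predictor is then unchanged to the right of $\tau^0$. Elsewhere it changes by at most $\eta|L|$, because it is the maximum or the minimum of its two lines. The two parameters are a distance of order $\eta$ apart, yet their Kullback–Leibler divergence is bounded. No test between them is consistent. The right side is handled in the same way. $\square$

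*Proof of Proposition 2(b).* If (II$_0$) holds, then by (B.5) and the lines following it, (I$_0$) and (II$_0$) also hold at $\delta_n$. Proposition 1 applies with $\delta_n$ as the true value.

Conversely, let $\tilde a$ be locally uniformly efficient. Suppose that $\sigma^2N((\tau^0,\tau^0+R\sigma])\ge\eta>0$ along a subsequence. Let $\tau_n$ be the least point with $\sigma^2N((\tau^0,\tau_n])\ge\eta$. By (B.2) and continuity, some $\delta_n$ with $u=O(1)$ has change point $\tau_n$.

Apply (B.3) with $h=0$. Its last term is $O(\sigma)$ at the fewer than $\eta/\sigma^2$ points strictly between $\tau^0$ and $\tau_n$, and is zero at all other points. So $\|f_{\delta_n}-f^0\|$ is bounded, and $f_{\delta_n}-f^0\to0$ uniformly. Along a further subsequence, the log likelihood ratio converges under $\delta^0$ to $N(-\gamma^2/2,\gamma^2)$ for some finite $\gamma\ge0$.

For any nonrandom nonzero vectors $v=v_n$, put

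$$
s_0^2=v^\top G_n^{-1}v,\qquad s_1^2=v^\top G_n(\delta_n)^{-1}v,\qquad\mu=v^\top\{a(\delta_n)-a(\delta^0)\}.
$$

The event $v^\top\{\tilde a-a(\delta^0)\}>ys_0$ has probability $\Phi(-y)+o(1)$ under $\delta^0$, and $\Phi((\mu-ys_0)/s_1)+o(1)$ under $\delta_n$. By the Neyman–Pearson lemma, the latter lies asymptotically between $\Phi(-y-\gamma)$ and $\Phi(-y+\gamma)$. Thus

$$
\limsup|(ys_0-\mu)/s_1-y|\le\gamma\quad\text{for every }y .
$$

Comparing $y$ with $0$ gives $|y|\limsup|s_0/s_1-1|\le2\gamma$, so $s_0/s_1\to1$. Since $v_n$ is arbitrary, (B.5) holds at $\delta_n$.

Taking the trace of each block in (B.5) gives $\sum_{\tau^0<x_i\le\tau_n}V_\pm(x_i)\to0$ for both signs. By (B.1), however, $V_-+V_+\ge c\sigma^2$ at these points, and there are at least $\eta/\sigma^2$ of them. This is a contradiction.

If instead $\sigma^2N([\tau^0-R\sigma,\tau^0])\ge\eta$, let $t_n$ be the greatest point with $\sigma^2N([t_n,\tau^0])\ge\eta$. Take $\tau_n\in(t_n-1/n,t_n)$ with no design point in $[\tau_n,t_n)$. The last term of (B.3) is $O(1/n)$ at $t_n$, and the same argument applies. $\square$

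*Proof of Proposition 2(c).* Sufficiency is Proposition 1. For necessity assume (2.3), so that $\hat u=O_P(1)$.

For the MLE put $k_i=\hat\beta_2q(x_i,\hat\tau)$. Here $q(x_i,\hat\tau)=|x_i-\hat\tau|$ if $I(x_i>\hat\tau)\ne I(x_i>\tau^0)$, and it is zero otherwise. For the smoothed estimator put $k_i=g_i$, and note that $r\le0$ when $0\le K\le1$. In each case the $k_i$ share a nonrandom sign with probability tending to one. By (B.3) or (B.4), $d_i=\hat u^\top\phi_i+k_i$ up to a vector of norm $o_P(1)$.

Let $\alpha=n^{-1/2}G_n^{1/2}(1,0,1,0)^\top$. Then $\alpha^\top\phi_i=n^{-1/2}$ and $|\alpha|\asymp1$. The likelihood equation for $\beta_0$ is $\sum\varepsilon_i=\sum\psi_i'(d_i)$, and it gives

$$
\alpha^\top Z-\alpha^\top\hat u=\{1+o_P(1)\}\,n^{-1/2}\sum_iw_ik_i+o_P(1).
$$

In any joint subsequential limit, the two variables on the left have the same law and are ordered. They are therefore equal, and so $n^{-1/2}\sum|k_i|\to0$ in probability.

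For the smoothed estimator this is (III), because $\sigma+|\phi_i|\le Cn^{-1/2}$. For the MLE, the event $\hat\tau>\tau^0+2R\sigma$ has positive limiting probability. On it, $\sum|k_i|\ge cR\sigma N((\tau^0,\tau^0+R\sigma])$. Since $\sigma\asymp n^{-1/2}$, this count is $o(n)$. The event $\hat\tau<\tau^0-2R\sigma$ does the same for $[\tau^0-R\sigma,\tau^0]$. $\square$

## Appendix D: Proofs for the exceptional locations

*Proof of Proposition 3.* We may assume $M\le\sqrt\Lambda/2$, since otherwise the bound is trivial. For $j\ge0$ put $s_j=2^{-j}(2/\Lambda)^{1/2}$, and consider the $M$-heavy intervals with $s_j/2<s(J)\le s_j$. We bound the number of disjoint ones by the determinant argument of Lai and Wei [10].

Let $J_1<\dots<J_q$ be disjoint intervals in this class for which $A_-$ attains the maximum defining $s(J)$. For every $x\in J_l$,

$$
\{(1,x)A_-(J_l)^{-1}(1,x)^\top\}^{1/2}\ge s(J_l)-|J_l|\Lambda^{-1/2}\ge s_j/4 .
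$$

Also $N(J_l)>m:=1/(Ms_j^2)$. Define

$$
B_0=\Lambda I_2,\qquad B_l=B_{l-1}+\frac m{N(J_l)}\sum_{x_i\in J_l}(1,x_i)^\top(1,x_i).
$$

Then $B_{l-1}\le A_-(J_l)$, so

$$
\frac{\det B_l}{\det B_{l-1}}\ge1+\operatorname{tr}\{B_{l-1}^{-1}(B_l-B_{l-1})\}\ge1+\frac1{16M}.
$$

On the other hand, $\det B_q\le(\frac12\operatorname{tr}B_q)^2\le(\Lambda+qm)^2$. Hence $q/M\le C\log(1+4^jq/M)$, which gives $q\le CM(j+1)$. The same bound holds for $A_+$.

Every interval in the class meets a member of a maximal disjoint subfamily. The union of the class is therefore covered by $CM(j+1)$ intervals of length $3Ms_j$. Summing over $j$ proves the bound on the measure.

For the second statement, $\lambda\ge c\Lambda$ gives (I$_0$). For fixed $R$ and large $n$, the interval $J=[\tau^0-R\sigma,\tau^0+R\sigma]$ lies in $T$, and $s(J)\ge c\sigma$ by (B.1). So $|J|\le M_ns(J)$. Since $J$ contains $\tau^0$, it is not $M_n$-heavy, and $\sigma^2N(J)\le C/M_n$. $\square$

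We shall use Theorem 2.1 of Shao and Zhang [11] in the following form. Let $\xi_i$ be independent centered vectors in $\mathbb R^4$ whose sum $Z$ has covariance $I_4$. Let $\zeta$, $U$ and $U_i$ be functions of the underlying independent observations, with $|\zeta|\le U$ and $U_i$ independent of the $i$th observation. Then for every convex $B$,

$$
|P(Z+\zeta\in B)-P\{N(0,I_4)\in B\}|\le C\Big\{\sum_iE|\xi_i|^3+E(|Z|U)+\sum_iE(|\xi_i||U-U_i|)\Big\}.\tag{D.1}
$$

*Proof of Proposition 4.* By enlarging $C$, we may assume that $\Lambda$ is large.

*The pilot sample.* Let $L$ be a line, and consider the block of points on one side of a closed interval $J\subset T$. Grouping the indices into runs of length $k$ gives

$$
\Big|\sum_{\rm block}L(x_i)^2-k\sum_{\rm pilot\,\cap\,block}L(x_i)^2\Big|\le Ck[L^2]_{[0,1]}\le\frac{Ck}\Lambda\sum_{\rm block}L(x_i)^2 .
$$

So the pilot part of $A_\pm(J)$ lies between $A_\pm(J)/(2k)$ and $2A_\pm(J)/k$.

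Apply Proposition A.1 to the pilot design. With probability at least $1-C\Lambda^{-1/2}$, the pilot norm of $f_{\tilde\delta}-f^0$ is at most $C\log\Lambda$. This difference equals $L_-$ to the left of $[\tau^0,\tilde\tau]$ and $L_+$ to the right. By (B.2),

$$
|\tilde\tau-\tau^0|\le C\sqrt k\,(\log\Lambda)\,s([\tau^0,\tilde\tau])\le\tfrac12Ms([\tau^0,\tilde\tau]),
$$

so $\tau^0\in\hat J$. Since $s$ is monotone, we always have $|\hat J|\le Ms(\hat J)$.

*Part (a).* Condition on a pilot sample for which $\tau^0\in\hat J$. The retained observations then follow an ordinary GLM with regressors $z_i$ and parameter $a(\delta^0)$. Its information $\bar G$ has smallest eigenvalue at least $c\Lambda$. Define $u$, $\phi_i$ and $Z$ as in Appendix B, using $\bar G$ and the retained observations only. By Chebyshev's inequality, $|Z|\le\Lambda^{1/4}$ except with probability $4\Lambda^{-1/2}$. We work on this event.

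The log likelihood ratio $Z^\top u-\sum\psi_i(\phi_i^\top u)$ is concave. For $|u|\le c\sqrt\Lambda$, its negative Hessian is $I_4+O(|u|\Lambda^{-1/2})$. Hence it has a unique maximizer $u^*$, with $|u^*|\le5|Z|$, and

$$
u^*=Z+O(|Z|^2\Lambda^{-1/2}),\qquad
(\bar G^{-1/2})^\top G^*\bar G^{-1/2}=I_4+O(|Z|\Lambda^{-1/2}).\tag{D.2}
$$

Taking Cholesky factors gives

$$
G^{*1/2}\{a^*-a(\delta^0)\}=Z+O(|Z|^2\Lambda^{-1/2}).
$$

Each studentized coordinate likewise equals $\alpha^\top Z+O(|Z|^2\Lambda^{-1/2})$, for a unit vector $\alpha$ determined by the pilot sample. For the $\beta$'s this is immediate from (D.2). For $\tau$, put $p(t)=(1,t,-1,-t)^\top$ and $\bar s(t)^2=p(t)^\top\bar G^{-1}p(t)$. By (B.2),

$$
\frac{\tau^*-\tau^0}{\mathrm{se}_4^*}=\operatorname{sign}(\beta_2^*)\,\frac{p(\tau^0)^\top\{a^*-a(\delta^0)\}}{\{p(\tau^*)^\top G^{*-1}p(\tau^*)\}^{1/2}} .
$$

Here $\beta_2^*-\beta_2^0=O(\Lambda^{-1/4})$, so the sign is that of $\beta_2^0$, and $|\tau^*-\tau^0|\le C\bar s(\tau^0)|Z|$. Since $\bar s$ is Lipschitz with constant $C\Lambda^{-1/2}$, the denominator is $\bar s(\tau^0)\{1+O(|Z|\Lambda^{-1/2})\}$, as required.

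Set the remainders to zero when $|Z|>\Lambda^{1/4}$. Apply (D.1) with $\xi_i=\varepsilon_i\phi_i$, $U=C\Lambda^{-1/2}|Z|^2$ and $U_i=C\Lambda^{-1/2}|Z-\xi_i|^2$. For a single coordinate, take $\zeta$ parallel to $\alpha$ and $B$ a half-space. We have $\sum E|\xi_i|^3\le C\Lambda^{-1/2}$, $E|Z|^3\le C$, and

$$
\sum_iE(|\xi_i||U-U_i|)\le C\Lambda^{-1/2}\sum_iE\{|\xi_i|^2(2|Z-\xi_i|+|\xi_i|)\}\le C\Lambda^{-1/2}.
$$

Averaging over the pilot sample proves (a).

*Part (b).* If $\tau^0\in\hat J$ and $\tau^0\notin E(M)$, then $\hat J$ is not $M$-heavy, so $N(\hat J)s(\hat J)^2\le1/M$. The points in $\hat J$ therefore contribute at most $(C/M)G_n$ to $G_n$. The other pilot points contribute at most $(C/k)G_n$. Thus $(1-C/k)G_n\le\bar G\le G_n$, and (D.2) finishes the proof.

*Part (c).* For $u=(u_0,u_1,u_2,u_3)$, the functions $\sqrt n(f_{\delta^0+u/\sqrt n}-f^0)$ are uniformly bounded. They converge to $u^\top\dot f$, uniformly outside each neighborhood of $\tau^0$. At $\tau^0$ they converge to

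$$
m(u)=u_0+u_1\tau^0+\beta_2^0(-u_3)_+ .
$$

By uniform convergence of the design, $N(\{0<|x-\tau^0|\le\eta_n\})=o(n)$ whenever $\eta_n\to0$. Hence the log likelihood ratios converge jointly in law to $X_u-\frac12\operatorname{var}X_u$, where

$$
X_u=u^\top S+m(u)S_0 .
$$

Here $S\sim N(0,\Sigma_\circ)$ is the limit of $n^{-1/2}\sum_{x_i\ne\tau^0}\varepsilon_i\dot f(x_i)$. The independent centered normal variable $S_0$, which may be zero, is the limit of $n^{-1/2}\sum_{x_i=\tau^0}\varepsilon_i$. In particular the alternatives are contiguous.

Since $|\hat J|\to0$, $P(\tau^0\in\hat J)\to1$ and $k\to\infty$, (D.2) gives $D^\top G^*D/n\to\Sigma_\circ$ in probability under $\delta^0$. By contiguity the same holds under the alternatives. Part (a) and the delta method now show that $\delta^*$ is regular with the stated limit.

For the lower bound we compare opposite directions, as Hirano and Porter [7] do. Let $\check\delta$ be regular. Along a subsequence, $\sqrt n(\check\delta-\delta^0)$ converges jointly with the two scores to a vector $\Xi$, which is square integrable by assumption. Regularity and Le Cam's third lemma [14, Theorem 6.6] give

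$$
E\big[\Xi\exp\{tX_u-\tfrac12t^2\operatorname{var}X_u\}\big]=E\Xi+tu,\qquad t>0 .
$$

Differentiating at $t=0$ yields $E(\Xi X_u)=u$ for every $u$. Add the equations for $u$ and $-u$. Since $m(u)+m(-u)=\beta_2^0|u_3|$, we obtain $E(\Xi S_0)=0$, and then $E(\Xi S^\top)=I_4$. Therefore

$$
\operatorname{cov}\Xi-\Sigma_\circ^{-1}=\operatorname{cov}(\Xi-\Sigma_\circ^{-1}S)\ge0 .\qquad\square
$$
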